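# Conjugate Projective Limits on Discrete Structures Are Dirichlet Processes with Local Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orbanz proposed to construct nonparametric Bayesian models on infinite graphs, permutations and similar objects as projective limits of conjugate exponential families. We determine what this construction can produce when the marginal sample spaces are finite and the models have full support. Our main result is a representation theorem that assumes no symmetry. Each observation contains fixed numbers of draws from independent Dirichlet processes, and given these draws, its sufficient statistics have only finite-range dependence. The proof counts the prime factors of generating functions. For the objects that motivated the construction, we obtain complete lists. Apart from models without parameters, there are exactly five label-invariant conjugate models on infinite graphs and exactly two on infinite rankings. One has independent edges and the other six are Dirichlet processes. In particular, the construction yields no counterpart of the Mallows model.

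## 1 Introduction

The Gaussian process and the Dirichlet process (DP) [11] are tractable for the same reason: the posterior of finitely many coordinates of the parameter is a conjugate update that uses only the corresponding coordinates of the data. Orbanz [16, 17] turned this observation into a method. One chooses an exponential family on each finite set of coordinates, checks that the families and their sufficient statistics commute with restriction, and passes to the limit. The aim was to obtain new tractable models on objects such as infinite graphs and infinite permutations.

This leaves open which systems of exponential families pass the check. Is there a supply of new processes, or does the method only recover the known ones?

Existing characterizations do not answer the question. Those of the DP [10, 14] and of the Wishart distribution [13] fix the likelihood and determine the prior. Broderick, Wilson and Jordan [5] construct conjugate models for completely random measures, where independence across coordinates is assumed. Shalizi and Rinaldo [19] give a criterion for the *natural* parameter of an exponential family to survive restriction, a different requirement that the multinomial marginals of the DP do not meet. Closest to our work, Bar-Lev et al. [1] classify the finite-dimensional natural exponential families whose scalar marginals are again natural exponential families. Here the sufficient statistics are unknown and may contain interactions of every order.

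We show that on discrete data the DP is the only source of long-range dependence. First, two marginals of a conjugate model can interact only through multinomial counts (Theorem 1). These counts assemble into samples from Dirichlet processes, and what remains is local (Theorem 2). We then identify the models on arrays, graphs, rankings and partitions explicitly (Theorems 3–5). For graphs and rankings, the lists are governed by the theorems of Thomas [20] and Cameron [6] on closed permutation groups.

## 2 Formal Setup and Notation

Coordinates, vertices and items are labelled by $\mathbb N$. The letters $I,J,L$ denote finite sets of labels.

**Definition 1 (Structure Class).** A *structure class* consists of nonempty finite sets $\Omega_I$, with $|\Omega_\emptyset|=1$, and consistent restriction maps $x\mapsto x_I$ from $\Omega_J$ to $\Omega_I$ for $I\subset J$. We require *amalgamation*: if two elements of $\Omega_I$ and $\Omega_J$ agree on $I\cap J$, some element of $\Omega_{I\cup J}$ restricts to both. The projective limit of the $\Omega_I$ is denoted $\Omega_{\mathbb N}$.

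*Example: Arrays.* Fix $k\ge1$ and call a $k$-set of labels a *cell*. Given a finite alphabet $A_e$ for each cell, put $\Omega_I=\prod_{e\subset I}A_e$. For $k=1$ these are the product spaces of [16] with finite axes. Larger $k$ gives graphs, directed graphs, hypergraphs and multi-relational data.

*Example: Rankings and partitions.* Linear orders and set partitions of $I$ form structure classes under deletion of labels. So do partial orders and triangle-free graphs.

A *model* assigns to each $I$ an exponential family
$$M_I=\{p\propto h_Ie^{f}: f\in U_I\},$$
where $h_I>0$ and $U_I$ is a linear space of functions on $\Omega_I$ containing the constants. The sufficient statistic is $S_I=(f(X_I))_{f\in U_I}$. The *tilt* of $p$ by $f$ is the law proportional to $pe^f$. The model is *projective* if marginals of members of $M_J$ belong to $M_I$. Comparing the marginals of $p$ and of its tilt then gives
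$$\log E_p[e^{f}\mid X_I]\in U_I\qquad(I\subset J,\ p\in M_J,\ f\in U_J).\tag{1}$$

**Definition 2 (Conjugate Model).** A projective model is *conjugate* if $U_I\subset U_J$ whenever $I\subset J$. If bijections $I\to I'$ act on the structure class, compatibly with composition and restriction, the model is *label-invariant* when they carry $M_I$ onto $M_{I'}$.

The inclusion $U_I\subset U_J$ is the coordinate-free form of the projection condition on sufficient statistics in [16, Sec. 5]. It makes each restriction a *cut* [2, 3]. By tilting, every member of $M_I$ extends to $M_J$. We write $M$ for the set of laws on $\Omega_{\mathbb N}$ whose marginals lie in the $M_I$. Label invariance concerns the family, so individual members need not be exchangeable.

We use one standard fact [2]. For each positive law $q$ on $\Omega_I$, exactly one $\hat q\in M_I$ has the same expectations on $U_I$. It is the unique maximizer of $\sum_xq(x)\log p(x)$ over $M_I$, and it depends continuously on $q$.

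### 2.1 Priors and Posteriors

Let $\alpha$ be a finite measure on $\Omega_{\mathbb N}$ with positive marginals $\alpha_I$. The natural conjugate prior [9] $\Pi^\alpha_I$ on $M_I$ has density proportional to $\prod_xp(x)^{\alpha_I(x)}$ with respect to Lebesgue measure on $U_I/\mathbb R$. Such priors are known to factorize over cuts (see [8]).

**Lemma 1.** *Let $T$ be a statistic on $\Omega_J$, let $p\in M_J$, and let $V\subset U_J$ be a space of functions of $T$ that contains $\log E_p[e^f\mid T]$ for all $f\in U_J$. Under $\Pi_J^\alpha$, the law of $T$ is independent of the conditional law given $T$, and has the natural conjugate prior with hyperparameter $T(\alpha_J)$.*

*Proof.* Write $U_J=V\oplus V'$ and tilt $p$ by $v+v'$. The conditional law depends only on $v'$. The law of $T$ is tilted by $v+\log E_p[e^{v'}\mid T]$. Replacing $v$ by this function preserves Lebesgue measure, and the prior density splits into the two corresponding factors. $\square$

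Definition 2 is exactly what projective Bayes equations require, whichever priors are used.

**Proposition 1.** *For a projective model, the following are equivalent.*

*(a) The model is conjugate.*

*(b) Some projective family of priors with full support has conditionally projective posteriors, for i.i.d. samples of every size.*

*In that case each family $\Pi^\alpha$ is projective, with posterior update $\alpha\mapsto\alpha+\delta_x$.*

*Proof.* Under (a), Lemma 1 with $T=X_I$ gives the last statement, and hence (b).

Assume (b). Take samples of growing size with a fixed positive rational empirical law $q$ on $\Omega_J$. The posteriors on $M_J$ and $M_I$ concentrate at $\hat q$ and $\widehat{q_I}$. Thus $\widehat{q_I}$ is the marginal of $\hat q$, and $E_qf=E_{\hat q}f$ for $f\in U_I$. By continuity this holds for all positive $q$. Perturbing $q$ by a signed measure that annihilates $U_J$ does not change $\hat q$. Every such measure therefore annihilates $U_I$, which proves (a). $\square$

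Throughout, "conjugate" has this projective meaning. The Erdős–Rényi model, for instance, does not qualify: edges outside $I$ change the posterior for the law of $X_I$.

## 3 Dependence between Two Marginals

For disjoint $I$ and $L$, amalgamation makes the joint law of $(X_I,X_L)$ positive, and (1) holds in both directions. This alone determines the form of the dependence.

**Theorem 1 (Two Marginals Interact through Multinomial Counts).** *Let $(X,X')$ have a positive law on a finite product $\Omega\times\Omega'$. Let $U$ and $U'$ be spaces of functions on $\Omega$ and $\Omega'$, containing the constants, such that*
$$\log E[e^{g(X')}\mid X]\in U,\qquad \log E[e^{f(X)}\mid X']\in U'\qquad(f\in U,\ g\in U').$$
*Let $V$ be the span of the functions $\log E[e^{g}\mid X]$, $g\in U'$. Then $V$ is spanned by $1$ and functions $n_y$, indexed by a finite disjoint union of finite sets $Y^j$ with $|Y^j|\ge2$, with the following property. There are integers $m_j\ge1$ such that, under every tilt by $U$, the vectors $(n_y)_{y\in Y^j}$ are independent multinomials with $m_j$ trials and positive probabilities.*

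We call the sets $Y^j$ *blocks* and their elements *types*. There may be no blocks, in which case $V$ consists of the constants. For scalar statistics, the conclusion is the binomial case of [1].

*Proof Sketch.* Factor the generating function of $X'$ given $X=x$ into primes. The multiplicities, as functions of $x$, span $V$ together with the constants. Each prime factor of the generating function of $X$ that is involved in the dependence accounts for at least one prime factor on the side of $X'$. The same holds with the roles reversed, so it accounts for exactly one. Each such factor is then a single categorical draw. Complete proofs of all theorems are in the appendices. $\square$

## 4 Representation of Conjugate Models

The counts in Theorem 1 depend on the two marginals chosen. Our main result shows that those responsible for long-range dependence are restrictions of one infinite-dimensional object.

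**Theorem 2 (Representation).** *Let $M$ be a conjugate model on a structure class. There are at most countably many projective limits $Y^j=\varprojlim Y^j_I$ of finite sets, integers $m_j\ge1$, and statistics $n^j$ assigning to each $x\in\Omega_{\mathbb N}$ a multiset of $m_j$ points of $Y^j$, as follows. For each $I$, all but finitely many $Y^j_I$ are single points, and the counts of the image $n^j_I$ of $n^j$ in $Y_I^j$ belong to $U_I$. Write $n=(n^j)_j$ and $n_I=(n^j_I)_j$.*

*(i) Under each $p\in M$, the $n^j$ are independent, and $n^j$ consists of $m_j$ i.i.d. draws from a law $Q_j$ on $Y^j$. Every family $(Q_j)$ with positive finite-dimensional marginals occurs.*

*(ii) Each $I$ has a finite superset $I^+$ such that, for all $p\in M$ and all $L$ disjoint from $I^+$, the variable $X_I$ is conditionally independent of $(n,S_L)$ given $n_I$.*

*(iii) Under $\Pi^\alpha$, the $Q_j$ are independent Dirichlet processes with base measures $\int n^j(x)\,\alpha(dx)$. They are independent of the conditional laws of the $X_I$ given $n_I$.*

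*(iv) If $M$ is label-invariant, one can take $I^+=I$, and finitary relabellings act on each $Y^j$ so that $n^j$ is equivariant.*

In the label-invariant case, sufficient statistics on disjoint sets are thus independent given the Dirichlet process draws.

*Proof Sketch.* Let $W_I\subset U_I$ be the space of statistics needed to predict arbitrarily distant labels from $X_I$. By Theorem 1 it is spanned by multinomial counts. The main step is to show $W_I\subset W_J$, so that observing more labels never makes these statistics redundant. We prove this by amalgamating members of the model. The inclusion forces types on $J$ to restrict to types on $I$. $\square$

The theorem also describes overlapping sets. Fix a finite set $s$ and a value of $X_s$. The extensions of that value form a structure class on $\mathbb N\setminus s$, and the conditioned families form a conjugate model on it, which is label-invariant if $M$ is. Hence:

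**Corollary 1.** *In a label-invariant conjugate model, for any $I$ and $J$ and given $X_{I\cap J}$, all dependence between $S_I$ and $S_J$ is carried by i.i.d. draws as in Theorem 2.*

*Examples.* Each feature of the statement is needed. If an observation is a tuple of $m$ graphs drawn i.i.d. from an arbitrary law, there is one block, with $m_1=m$. Products of such models have several blocks. A model on sequences with independent pairs of coordinates, each pair having an arbitrary law, has no blocks and needs $I^+\ne I$. A directed graph whose rows are independent, each with an arbitrary law, has no blocks, but acquires one when $s$ is a single vertex.

## 5 Classification of Models on Arrays, Graphs and Rankings

For specific structures, the spaces $Y^j$ and the local noise can be determined. We begin with arrays on which the law of each single entry is left free.

**Theorem 3 (Arrays).** *Let $M$ be a label-invariant conjugate model on arrays, with $U_e$ containing all functions on $A_e$ for each cell $e$. Then there are quotient maps $\beta:A_e\to B_e$, compatible with relabelling, such that $M_I$ consists of all positive laws*
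$$p(x)=q\big((\beta x_e)_{e\subset I}\big)\prod_{e\subset I}r_e(x_e\mid\beta x_e).\tag{2}$$
*Conversely, every such $\beta$ defines a conjugate model.*

By Lemma 1, the conjugate prior on $q$ is a DP. A coarsened array is drawn from $q$, and its entries are refined independently. For rankings and partitions there is no room for such refinement, even without symmetry.

**Theorem 4 (Rankings and Partitions).** *Let $M$ be a conjugate model on rankings or on partitions, not necessarily label-invariant. If $U_I$ contains a nonconstant function whenever $|I|=2$, then every $M_I$ consists of all positive laws.*

*Remark.* This rules out the permutation example of [16, Sec. 5] as it is stated there. Its Fligner–Verducci marginals [12] have at most $|I|$ parameters, whereas Theorem 4 requires $|I|!-1$. The claimed projection identity for the sufficient statistic indeed fails: on the ranking $3,1,2$ the first component equals $1$, and after deleting item $3$ it equals $0$. The extension theorem of [16] is unaffected, as are constructions along a single increasing chain of index sets.

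Finally, we drop all assumptions on the low-dimensional marginals. To *switch* a graph at a vertex set is to exchange edges and non-edges between that set and its complement.

**Theorem 5 (Complete Lists).** *Apart from models consisting of a single exchangeable law, the label-invariant conjugate models on simple graphs and on rankings are exactly the following.*

| Objects | Marginal family (positive laws) | Conjugate prior |
|---|---|---|
| Graphs | Independent edges with separate probabilities | Independent betas |
| Graphs | All laws | DP |
| Graphs | All laws invariant under complementation | DP on orbits |
| Graphs | All laws invariant under switching | DP on orbits |
| Graphs | All laws invariant under both | DP on orbits |
| Rankings | All laws | DP |
| Rankings | All laws invariant under reversal | DP on orbits |

*Proof Sketch for Theorems 3–5.* Replace $f$ by $tf$ in (1), divide by $t$, and let $t\to\infty$. This gives
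$$\Big(x\mapsto\max_{z\in\Omega_J:\,z_I=x}f(z)\Big)\in U_I\qquad(f\in U_J).\tag{3}$$
Unused labels can therefore serve as hidden variables, from which we build further statistics. The technique is borrowed from valued constraint satisfaction [7] and resembles universality proofs for Boltzmann machines [15]. For Theorem 5, the level sets of the sufficient statistics are first identified with the orbits of a closed permutation group. $\square$

## 6 Discussion and Conclusion

On discrete structures, conjugate projective limits produce Dirichlet processes and local noise. For a label-invariant model on graphs with $n$ vertices, the number of parameters is $0$, or $\binom n2$, or at least $2^{\binom n2-n}-1$. No intermediate model learns only about triangles, communities or degrees. To obtain such a model, one must give up label invariance, exponential family marginals, full support, or the locality of the posterior update.

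Our assumptions mark the limits of the result. The sample spaces are finite, which excludes Gaussian and Poisson observations. Their generating functions have no finite prime factorization, and we do not know the corresponding representation. Amalgamation and positivity exclude hard constraints between disjoint sets of labels. Finally, projectivity is required for all finite sets of labels, as in [16]. Pólya trees show that a single chain of index sets allows more.

## A Proof of Theorem 1

*Setting.* We use factorization of exponential sums, an idea that goes back to Ritt [18]. Let $\Lambda$ be the additive group generated by the functionals $f\mapsto f(x)$ on $U$, for $x\in\Omega$. It is free of finite rank. Fix a translation-invariant total order on it.

The real linear combinations of the functions $f\mapsto e^{\lambda(f)}$, $\lambda\in\Lambda$, form a Laurent polynomial ring $R$. It has unique factorization, its units are the monomials, and translations of $f$ are automorphisms. Least and greatest exponents add under multiplication. So do the minimum and the maximum of $\lambda(f)$ over the exponents, for fixed $f$.

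Primed symbols refer to the same objects with $X$ and $X'$ exchanged. A prime factor of a positive function has no zeros. We normalize it to have least exponent $0$ and value $1$ at the origin, so that it is positive. Put
$$F(f,g)=Ee^{f(X)+g(X')},\quad Z(f)=F(f,0),\quad Z'(g)=F(0,g),\quad G_x(g)=E[e^g\mid X=x].$$
Let $\ell$ and $\ell'$ count the prime factors of $Z$ and $Z'$ with multiplicity.

*Step 1: Multiplicities are statistics.* By positivity, all $G_x$ have the same exponents. Hence
$$G_x=e^{\lambda_0}\prod_yq_y^{N_y(x)},$$
with distinct primes $q_y$ and with $\lambda_0$ independent of $x$.

The functions $\log q_y$ are linearly independent. Indeed, suppose $\sum c_y\log q_y=0$ with some $c_y\neq0$. Taking any directional derivative $D$ and clearing denominators shows that $q_y$ divides $Dq_y$. Comparing least and greatest exponents, $Dq_y$ is a constant multiple of $q_y$. This is false for a direction that separates the exponents of $q_y$.

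It follows that $V$ is spanned by $1$ and the $N_y$. In particular, $N_y\in U$.

*Step 2: The total multiplicity is $\ell'$.* For $f\in U$, the function
$$a_f:=\log P(X\in\arg\max f\mid X')=\lim_{t\to\infty}\big(\log E[e^{tf}\mid X']-t\max f\big)\tag{4}$$
is finite by positivity, and so belongs to $U'$. Suppose the functional of $x$ is a vertex of the convex hull of all evaluation functionals, exposed by $f$. Since $G_x$ depends on $x$ only through this functional, $G_x(g)=Z'(g+a_f)/Z'(a_f)$. Thus $\sum_yN_y(x)=\ell'$. An element of $U$ that is constant on the vertices is constant, so $\sum_yN_y\equiv\ell'$.

*Step 3: Counting factors.* Write $Z=e^{\lambda_*}\prod_{i=1}^{\ell}Z_i$, with primes $Z_i=\sum_\lambda c_{i\lambda}e^\lambda$. All exponents of $Z$ agree on the constant function $1$. Hence all exponents of each $Z_i$ vanish on $1$, and therefore on $\sum_yN_y$.

Let $\nu_{iy}$ be the minimum of the integers $\lambda(N_y)$ over the exponents of $Z_i$. Define
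$$F_i(f,g)=\sum_\lambda c_{i\lambda}e^{\lambda(f)}\prod_yq_y(g)^{\lambda(N_y)-\nu_{iy}}.$$
Every term contains the same number $d_i=-\sum_y\nu_{iy}\ge0$ of factors $q_y$. Since $F(f,g)=e^{\lambda_0(g)}Z\big(f+\sum_yN_y\log q_y(g)\big)$, we obtain
$$F=\text{unit}\cdot\prod_yq_y^{\min N_y}\prod_iF_i\tag{5}$$
in the Laurent polynomial ring $R\otimes R'$. Here we used $\min N_y=\lambda_*(N_y)+\sum_i\nu_{iy}$. Summing this identity over $y$ gives
$$\sum_id_i=\ell'-\delta,\qquad\delta:=\sum_y\min N_y.$$

If $d_i=0$, then $F_i=Z_i$. The product of these $Z_i$ divides $F$, and hence each coefficient of $F$ as an exponential sum in $g$. The coefficients are constant multiples of the $G'_{x'}$, whose greatest common divisor has $\delta'$ prime factors. So at most $\delta'$ of the $d_i$ vanish, and
$$\ell'-\delta=\sum_id_i\ \ge\ \#\{i:d_i\ge1\}\ \ge\ \ell-\delta'.$$
Exchanging $X$ and $X'$ gives $\ell-\delta'\ge\ell'-\delta$. Therefore every $d_i$ is $0$ or $1$.

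*Step 4: Categorical draws.* Call $i$ *active* if $d_i=1$. Grouping terms by their single factor $q_y$, we have for active $i$
$$Z_i=\sum_{y\in Y_i}\rho_{iy},\qquad F_i(f,g)=\sum_{y\in Y_i}\rho_{iy}(f)\,q_y(g).$$
The $\rho_{iy}$ are nonzero and have disjoint sets of exponents. Since each minimum $\nu_{iy}$ is attained, $|Y_i|\ge2$. Put $n_y=N_y-\min N_y$. Then
$$\frac{Z(f+\sum_y\theta_yn_y)}{Z(f)}=\prod_{i\text{ active}}\ \sum_{y\in Y_i}e^{\theta_y}\,\frac{\rho_{iy}(f)}{Z_i(f)}.\tag{6}$$

No factor on the right vanishes for real $\theta$, and its coefficients sum to one, so they are nonnegative. For every $f$, the left side has degree $\max n_y=\#\{i:y\in Y_i\}$ in $e^{\theta_y}$. Hence the coefficients are positive. Under every tilt, $(n_y)$ is thus the count vector of independent categorical draws.

*Step 5: Draws that share a type are identically distributed.* We first show that each active $F_i$ is prime. Suppose $F_i=AB$. Setting $g=0$, we may assume that $A(\cdot,0)$ is a unit. The coefficients of the least and greatest $f$-exponents of $F_i$ do not vanish at $g=0$, so the same holds for $A$. Hence $A$ has only one $f$-exponent. Its coefficient divides every $q_y$ with $y\in Y_i$, so $A$ is a unit.

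An active $F_i$ has several exponents in each variable, and cannot divide a nonzero function of one variable alone. Comparing (5) with its primed version, $F_i$ equals some active $F'_k$ up to a unit. By construction,
$$F'_k(f,g)=b_k(f)\,Z'_k\big(g+\log E[e^f\mid X']\big)$$
for a positive function $b_k$, and $Z'_k$ is unchanged when a constant is added to its argument.

Let $y\in Y_i$ and put $f=tn_y$. As $t\to\infty$, the ratio $F_i(f,g)/F_i(f,0)$ tends to $q_y(g)$. By (4), $q_y$ equals $Z'_k(\cdot+a_{n_y})$ up to a unit. So $y$ determines $Z'_k$, hence $F'_k$, hence $F_i$ up to a unit, and hence $Z_i$.

Active factors with a common type therefore coincide. Grouping equal factors in (6) proves the theorem. $\square$

## B Proof of Theorem 2

*Step 1: The spaces $W_I$.* For $L$ disjoint from $I$ and $p\in M_{I\cup L}$, let $V(p,L)\subset U_I$ be the space of Theorem 1 for $(X_I,X_L)$. For finite $A\supset I$, let $W_I(A)$ be the sum of these spaces over all $p$ and all $L$ disjoint from $A$. Differentiating and integrating along tilts shows that $W_I(A)$ is also spanned by the functions
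$$E_p[g\mid X_I],\qquad g\in U_L,\quad p\in M_{I\cup L},\quad L\cap A=\emptyset.\tag{7}$$
The spaces $W_I(A)$ are finite-dimensional and decrease in $A$. They therefore equal a fixed space $W_I$ for all $A$ containing some finite set $I^+$.

We claim that $W_I=V(p,L)$ for a single pair $(p,L)$. Members of the model extend to larger sets, so one large $L$ gives $W_I=\sum_pV(p,L)$. Only finitely many spaces $V(p,L)$ occur, since each is spanned by functions with values in $\{0,\dots,|\Omega_I|\}$. For each such space $V_0$, the condition $V(p,L)\subset V_0$ is a system of analytic equations in the natural parameter of $p$. These finitely many solution sets cover the parameter space. One of them has interior and is then the whole space, which proves the claim.

By Theorem 1, $W_I$ is the space of affine functions of a count vector $n_I$, which is a product of multinomials under every member of $M_I$. The convex hull $\Delta_I$ of its values is a product of simplices. All positive multinomial probabilities occur, by tilting with $W_I$. The log-ratio of two such product laws is affine in $n_I$, so
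$$\log E_p[e^f\mid n_I]\in W_I\qquad(p\in M_I,\ f\in U_I).\tag{8}$$

*Step 2: Members of the model can be amalgamated.* Let $p_1\in M_A$ and $p_2\in M_B$ agree on $A\cap B$. Draw $X_A\sim p_1$ and $X_B\sim p_2$, conditionally independently given a common $X_{A\cap B}$. Then choose a common extension uniformly. The resulting law $q$ on $\Omega_{A\cup B}$ is positive. The marginals of $\hat q\in M_{A\cup B}$ lie in $M_A$ and $M_B$, and have the same expectations on $U_A$ and $U_B$ as $p_1$ and $p_2$. They therefore equal $p_1$ and $p_2$.

*Step 3: $W_I\subset W_J$ for $I\subset J$.* Take a generator $f=E_p[g\mid X_I]$ as in (7), with $A=I^+\cup J^+$. Let $w\in W_J$ expose a vertex of $\Delta_J$, and let $C\subset\Omega_J$ be the set on which $n_J$ equals this vertex.

Fix $r\in M_J$. Let $r_t$ have the $I$-marginal of $p$, and the same conditional law given $X_I$ as the tilt of $r$ by $tw$. By (1) and $U_I\subset U_J$, we have $r_t\in M_J$. Amalgamate $r_t$ and $p$ to obtain $p_t\in M_{J\cup L}$.

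The function $w_t=E_{p_t}[g\mid X_J]$ lies in $W_J$, so it is constant on $C$. It is bounded by $\max|g|$, and
$$f=E_{r_t}[w_t\mid X_I].$$
If $x$ is the restriction of a point of $C$, then $r_t(C\mid X_I=x)\to1$, so $f(x)-w_t|_C\to0$. Hence $f$ is constant on $C$.

By (8), both $E_r[f\mid n_J]$ and $\operatorname{Var}_r(f\mid n_J)$ belong to $W_J$. The variance is thus an affine function on $\Delta_J$ that vanishes at every vertex. So it vanishes identically, and $f=E_r[f\mid n_J]\in W_J$.

*Step 4: Types restrict to types.* By Step 3, $n_I$ is the image of $n_J$ under an affine surjection $\Delta_J\to\Delta_I$. This map sends product multinomial laws to product multinomial laws. By continuity, the same holds when zero probabilities are allowed.

Among these laws, the point masses sit at vertices, and the laws with one-dimensional support are binomials on edges. Hence vertices map to vertices. An edge maps either to a vertex or onto an edge, and in the latter case the two blocks have the same number of trials.

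The nonzero images of the edge directions of one block of $J$ lie in a single block of $I$, because the directions around a triangle sum to zero. Two blocks of $J$ cannot both map nontrivially to the same block of $I$. Otherwise a simplex would have vertices with $a+d=b+c$ and $a\notin\{b,c\}$, contradicting affine independence.

Each block of $I$ is therefore an affine function of exactly one block of $J$, taking vertices to vertices. In other words, its counts are the image of those of the $J$-block under a unique surjection of types. By uniqueness these surjections compose. With $I=J$, the argument also shows that $W_I$ determines the blocks and types.

Index the blocks by their direct limit over $I$, and let $Y^j_I$ be a single point if block $j$ does not occur at $I$. This defines $Y^j$ and $m_j$. The consistent multisets $n^j_I$ define $n^j$, and the consistent multinomial probabilities define $Q_j$. This proves the first sentence of (i).

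*Step 5: Conditional independence.* We first show that $E_p[w\mid X_I]\in W_I$ for all $p\in M_J$ and $w\in W_J$. It suffices to take $w=E_{p'}[g\mid X_J]$, with $g\in U_L$ and $L$ disjoint from $I^+\cup J^+$. Tilting $p'$ by $U_J$ leaves $w$ unchanged, so we may assume that $p'$ extends $p$. Then $E_p[w\mid X_I]=E_{p'}[g\mid X_I]\in W_I$.

Integrating along tilts gives $\log E_p[e^w\mid X_I]\in W_I$. Thus tilting by $W_J$ does not change the conditional law of $X_I$ given $n_I$.

Now let $L\cap I^+=\emptyset$ and $J\supset I\cup L$. By the definition of $W_I$, the variables $X_I$ and $S_L$ are conditionally independent given $n_I$ under every member of the model. Apply this to the tilts of $p$ by $w\in W_J$. For all functions $\varphi$ and $\psi$,
$$E_p\Big[\big(\varphi(X_I)-E_p[\varphi(X_I)\mid n_I]\big)\,\psi(S_L)\,e^{w}\Big]=0.$$
The functions $e^w$ span all functions of $n_J$. Letting $J$ increase proves (ii).

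*Step 6: Remaining claims.* Given $p\in M$ and laws $(Q_j)$ as in (i), keep the conditional law of each $X_I$ given $n_I$, and replace the law of $n_I$. This is a tilt by $W_I$, and the resulting laws are consistent by (ii). This completes (i).

Lemma 1 applies to $T=n_J$ by (8). The natural conjugate prior of a product of multinomials is a product of Dirichlet distributions, here with parameters $\int n_y\,d\alpha$. By (ii), the conditional law of $X_J$ given $n_J$ determines that of $X_I$ given $n_I$ for $I\subset J$. Letting $J$ increase proves (iii).

Under label invariance, $W_I(A)$ does not depend on $A$, so we can take $I^+=I$. By uniqueness, relabellings permute blocks and types. It remains to show that they fix each block.

A block occurring at $I$ also occurs at some $L$ disjoint from $I$. Otherwise, (i) and (ii) would make it independent of $S_L$ and the other blocks jointly, for every such $L$, and no function (7) would depend on it. The block is therefore fixed by the pointwise stabilizers of both $I$ and $L$. These generate all finitary permutations, which proves (iv). $\square$

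## C Proof of Theorem 3

Call a nested family of linear spaces $U_I$, containing the constants, *closed* if it satisfies (3). Write $U=\bigcup_IU_I$. Steps 1–3 use only that $U$ is closed, is label-invariant, and contains all functions of a single cell.

*Step 1: The quotient.* For $a,b\in A_e$, write $a\approx b$ if, for every $f\in U$, changing $x_e$ from $a$ to $b$ changes $f$ by an amount independent of the other cells. Let $\beta$ be the quotient map. Moving one cell at a time to a fixed representative of its class shows that every $f\in U_I$ has the form
$$f(x)=g(\beta x)+\sum_eu_e(x_e).\tag{9}$$
We must show that every $g$ occurs, and may assume that $\approx$ has more than one class.

A large single-cell penalty confines a cell to any chosen set of values during a maximization. A *spin* $\tau$ on a cell is a pair of its values, coded as $\pm1$. A function *separates* the spin if it differs on these two values. Any two nonconstant functions on $A_e$ separate a common spin. To see this, take a pair separated by the first. If the second does not separate it, replace a suitable member by a value at which the second function differs.

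A function of two distinct cells is *realizable* if it is the maximum of some $f\in U$ over all other cells. Fixing the values of all other cells in $f$ gives a realizable function, which we call a *section*. Real multiples of sections are sections, and single-cell terms can be added freely. By label invariance, the auxiliary labels of a realization can always be chosen fresh.

*Step 2: Transport to a disjoint cell.* Fix $a\not\approx b$ in $A_e$. An *outlet* is a cell $d\ne e$ with a nonconstant function $\psi$ on $A_d$ that has the following property. For each spin $\tau$ separated by $\psi$, there is a function $\varphi$ with $\varphi(a)\ne\varphi(b)$ such that, for every real $\lambda$, $\lambda\varphi(x_e)\tau$ is the restriction of a realizable function.

An outlet exists. Since $a\not\approx b$, some section $g(x_e,x_d)$ has nonconstant $\psi=g(a,\cdot)-g(b,\cdot)$. On a spin separated by $\psi$, it equals $u(x_e)+\varphi(x_e)\tau$ with $\varphi(a)\neq\varphi(b)$.

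Suppose an outlet $(d,\psi)$ shares a label $v$ with $e$. Relabel a non-additive section as $g(x_d,x_{d'})$, with $v\notin d'$ and with all labels outside $d$ fresh. Choose a spin $\tau=(c,c')$ on $d$, separated by $\psi$, for which $\psi'=g(c,\cdot)-g(c',\cdot)$ is nonconstant.

For any spin $\tau'$ on $d'$ separated by $\psi'$, rescaling $g$ and removing single-cell terms gives $K\tau\tau'$, for any $K$. For large $K$,
$$\max_\tau\big(\lambda\varphi(x_e)\tau+K\tau\tau'\big)=K+\lambda\varphi(x_e)\tau'.$$
The two realizations can be placed so that they share only the labels of $d$. Thus $(d',\psi')$ is an outlet that shares fewer labels with $e$. Repeating this gives an outlet disjoint from $e$.

*Step 3: All functions of $\beta x$.* Enumerate the triples $(e_i,a_i,b_i)$ with $e_i\subset I$ and $a_i\not\approx b_i$. Take pairwise disjoint fresh cells $d_0,d_1,d_2,\dots$, and a spin $\tau_0$ on $d_0$ with inequivalent values.

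By Step 2 and relabelling, each $d_i$ with $i\ge1$ is an outlet both for $(e_i,a_i,b_i)$ and for $\tau_0$. Choose a spin $\tau_i$ on it that is separated by both outlet functions. Use separate auxiliary labels for all realizations. Their auxiliary cells are then distinct, and none lies inside $I$. Adding the realizations and maximizing over the auxiliary cells gives, after removing single-cell terms,
$$\sum_i\lambda_i\varphi_i(x_{e_i})\tau_i+K\sum_i\tau_0\tau_i+\lambda_0\tau_0.$$

For large $K$, the maximum over the spins is a constant plus $|H(x)+\lambda_0|$, where $H=\sum_i\lambda_i\varphi_i(x_{e_i})$. By (3) this lies in $U_I$. As $\lambda_0$ varies, these functions and the constants span all functions of $H$. For generic $\lambda_i$, the value $H(x)$ determines $\beta x$. Hence $U_I$ consists of all functions (9).

*Step 4: The carrier.* We show that $\log h_I\in U_I$. If not, there are values $a\approx b$ at a cell $e$, and values $c,c'$ at another cell $d$, on which $\log h_I$ has a nonzero mixed difference, for some fixed values of the remaining cells. This mixed difference vanishes for every element of $U$.

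For $J\supset I$, fix the cells not contained in $I$ at any values $\zeta$, by letting single-cell penalties tend to infinity in (1). This shows that $\log h_J(\cdot,\zeta)-\log h_I\in U_I$. So $\log h_J$ has the same mixed difference, whatever $\zeta$ is.

Let $J$ be the union of $I$ and a copy of $I$ that meets it exactly in $d$, with the labels of $d$ fixed. Let $e'$ be the copy of $e$. Fix all cells except $e,d,e'$, using the values above within each copy. For $s,s'\in\{a,b\}$, let $R(s,s')$ be the ratio of $h_J$ at $x_d=c'$ to $h_J$ at $x_d=c$, when $x_e=s$ and $x_{e'}=s'$. By the preceding paragraph and label invariance,
$$R(a,a)\notin\{R(a,b),R(b,a)\}.$$

Now marginalize to $e\cup e'$, which does not contain $d$. Confine $x_d$ to $\{c,c'\}$ with relative weight $t>0$, and fix the other removed cells. Subtracting the case $t=0$ shows that $\log(1+tR)$ is a section of an element of $U$. Since $a\approx b$,
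$$(1+tR(a,a))(1+tR(b,b))=(1+tR(a,b))(1+tR(b,a))\qquad\text{for all }t>0.$$
Comparing roots gives a contradiction.

Thus $M_I$ consists of the normalized exponentials of the functions (9), which are the laws (2). Conversely, these families are closed under marginalization and their statistics are nested. $\square$

## D Proof of Theorem 4

We use only that $U$ is closed and contains all functions of two labels. Write $a\lhd c$ if $a$ precedes $c$ (rankings), or if $a$ and $c$ lie in different parts (partitions).

Let $C$ be a finite set of labels, let $a\notin C$, and let $z$ be a fresh label. Consider
$$\mathbb 1\{\text{not }z\lhd a\}-\sum_{c\in C}\mathbb 1\{\text{not }z\lhd c\}.$$
Its maximum over all placements of $z$ is $\mathbb 1\{a\lhd c\text{ for all }c\in C\}$. By (3), these indicators belong to $U$.

For $z\notin I$, put $B(z)=\{c\in I:z\lhd c\}$. We have shown that $\mathbb 1\{C\subset B(z)\}\in U$ for all $C\subset I$. By Möbius inversion, every function of $B(z)$ belongs to $U$.

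For $x\in\Omega_I$, let $\mathcal B(x)$ be the set of values of $B(z)$ over the extensions of $x$. For a ranking, it consists of the final segments. For a partition, it consists of $I$ and the complements of the parts. In both cases $\mathcal B(x)\subset\mathcal B(\sigma)$ implies $x=\sigma$. Therefore
$$\max_z\mathbb 1\{B(z)\notin\mathcal B(\sigma)\}=\mathbb 1\{x\ne\sigma\}$$
belongs to $U_I$ for each $\sigma\in\Omega_I$. So $U_I$ contains all functions. $\square$

## E Proof of Theorem 5

The listed families are label-invariant, have nested statistics, and are closed under marginalization. Their priors follow from Lemma 1. We prove that there are no others.

*Step 1: Level sets.* A *class* in $\Omega_I$ is a level set of $S_I$. The conditional law on a class is the same for all members of $M_I$. The linear span of $M_I$ consists of $h_I$ times the functions of $S_I$.

The conditional law on a class of $\Omega_J$ thus lies in the span of $M_J$, and its marginal lies in the span of $M_I$. This marginal is supported in one class, because $U_I\subset U_J$. Hence:

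(∗) Each class restricts *onto* a class, and its conditional law restricts to the conditional law on that class.

Let $\Gamma$ be the countable random graph, or the ordered rationals. Call two injective tuples of $\Gamma$ equivalent if the structures they induce lie in the same class. By (∗) and the extension property of $\Gamma$, this relation has the back-and-forth property. Its classes are therefore the orbits of a closed permutation group containing $\operatorname{Aut}(\Gamma)$. These groups are known (see also [4]).

- **Thomas [20].** For the random graph there are five. Two injective tuples share an orbit when their graphs are, respectively: equal; equal up to complementation; equal up to switching; equal up to both; arbitrary.
- **Cameron [6].** For the rationals there are five. Two injective tuples share an orbit when their orders are, respectively: equal; equal up to reversal; equal up to cyclic rotation; equal up to both; arbitrary.

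In the last case of either list, $U$ consists of constants and the model is a single exchangeable law. In the first case, Theorems 3 and 4 apply. They give independent edges or all laws on graphs, and all laws on rankings.

*Step 2: The other cases for rankings.* The normalized geometric mean of the relabellings of a member of $M_I$ is uniform and lies in $M_I$. So the conditional laws on classes are uniform. By (∗), the size of a class on four items divides the size of a class on five. This excludes both cases with rotation, since $4\nmid5$ and $8\nmid10$.

In the reversal case, the statistics on three items are functions of the middle item. Modulo constants, these functions form an irreducible representation of the symmetric group, so all of them lie in $U$.

Let $\chi_{ij}$ be $1$ if $i$ precedes $j$, and $-1$ otherwise. Given distinct labels $i,j,o,o'$, penalize a fresh label $z$ for lying between any two of them. Then $z$ is first or last, which we code as $s=\pm1$. Functions of middle items express $s\chi_{ij}$ and $s\chi_{oo'}$. Hence $U$ contains
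$$\max_s\,s(\chi_{ij}+\chi_{oo'})=1+\chi_{ij}\chi_{oo'}.$$

Let $\tilde x$ be the ranking of the labels other than $o,o'$, reversed if $o'$ precedes $o$. The functions $g$ with $g(\tilde x)\in U$ form a closed family that contains all comparisons. By Appendix D it contains every function. If $g$ is invariant under reversal, then $g(\tilde x)=g(x)$, so $g\in U_I$ by (3).

*Step 3: Initial statistics for graphs.* Code edges by $x_{ij}=\pm1$. In the switching case there are two classes on three vertices, so $U$ contains all triangle products $x_{ij}x_{jk}x_{ki}$.

In the complementation case take $r=3$, and let $\psi_1,\psi_2,\psi_3$ be the products along the two-edge paths on three vertices. In the combined case take $r=4$, and use the three 4-cycles. In either case there are four classes on $r$ vertices. The class functions are spanned by $1$ and the $\psi_i$, which relabellings permute in all possible ways.

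An invariant space that separates the four classes contains the differences $\psi_i-\psi_j$. Suppose it contained only their span and the constants. Then the value of each statistic on the class of the complete and empty graphs would be the mean of its values on the other three classes.

But on a large vertex set, choose a statistic maximized on a single class. By Ramsey's theorem, a member of that class is complete or empty on some $r$ vertices. By (3) and (∗), some statistic on those vertices is maximized only on the class of the complete and empty graphs. This is a contradiction, so $\psi_1,\psi_2,\psi_3\in U$.

*Step 4: All invariant statistics.* In each case we define a graph $\tilde x$ in the same orbit as $x$, using one or two reserved vertices. On the remaining labels, the family $\tilde U=\{g:g(\tilde x)\in U\}$ is closed and label-invariant. Since $g(\tilde x)=g(x)$ for invariant $g$, it suffices to show that $\tilde U$ contains all invariant functions.

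For complementation, put $\tilde x_{ij}=x_{ij}x_{oo'}$. Maximizing over the edges at a fresh vertex $z$ gives
$$\max\,(x_{ij}x_{jz}+x_{jz}x_{zo}+x_{zo}x_{oo'})=2+\tilde x_{ij}.$$
So $\tilde U$ contains the edge variables and the non-additive function $\tilde x_{ij}\tilde x_{ik}=x_{ij}x_{ik}$. By Steps 1–3 of Appendix C, it contains everything. This argument applies to any closed label-invariant family that contains the two-edge path products.

For switching, put $\tilde x_{ij}=x_{ij}x_{io}x_{jo}$. Then $\tilde U$ contains the edge variables and the triangle products, and hence everything.

In the combined case, use the same $\tilde x$ as for switching. The product $\tilde x_{ij}\tilde x_{ik}$ is a 4-cycle product of $x$. So $\tilde U$ contains the path products, and by the first case it contains all functions invariant under complementation.

*Step 5: The conditional laws are uniform.* Draw $X$ from the conditional law on the class of a graph $x$ with at least three vertices. Write $X_{ij}=\eta\,\varepsilon_i\varepsilon_j\,x_{ij}$ with signs $\eta$ and $\varepsilon_i$. Omit $\eta$ in the switching case and $\varepsilon$ in the complementation case, and choose the global sign of $\varepsilon$ uniformly. By (∗), these representations are consistent under restriction.

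In the complementation case, two vertices carry only one class. So $E\eta=\rho\,x_{ij}$ for every pair, with $\rho$ independent of $x$. Taking $x$ with both signs gives $\rho=0$.

In the combined case, three vertices carry only one class. So $E\eta=\rho\,x_{ij}x_{jk}x_{ki}$ and $E\varepsilon_i\varepsilon_j=\rho'x_{ik}x_{jk}$ for all distinct $i,j,k$. Taking $x$ for which these products change sign with $k$ gives $\rho=\rho'=0$.

In the switching case, $E\varepsilon_i\varepsilon_j=\rho\,x_{ij}$. Applying $E(\sum_i\varepsilon_i)^2\ge0$ to large complete and empty graphs gives $\rho=0$.

Thus $\eta$, when present, has mean zero, and the $\varepsilon_i$, when present, are orthonormal. Consider any product of distinct signs that includes some $\varepsilon_b$, and write it as $\xi\varepsilon_b$. Replace $b$ by $m$ copies with the same neighbours among the other vertices. By (∗) and label invariance, $E\xi\varepsilon_{b'}=E\xi\varepsilon_b$ for each copy $b'$. Bessel's inequality gives $m(E\xi\varepsilon_b)^2\le1$ for all $m$.

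So every nontrivial product of signs has mean zero, and $X$ is uniform on its class. Together with Step 4, this shows that $M_I$ consists of all positive invariant laws. $\square$
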